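# Open Kernels in Place of Affine Kernels: Sharp Dimension Thresholds for Unconstrained Subinvex Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

Wu, Chen, and Zou proved existence theorems for subinvex multiobjective problems with variable ordering cones, assuming that the kernel $\eta$ is affine in its first argument. We determine when affinity can be replaced by openness in that argument, for unconstrained problems with $n$ variables, $m$ objectives, and a continuous skew kernel. Three increasingly strong coercivity conditions on the objective values are considered. Under them, a weakly efficient solution always exists if and only if, respectively, $\min(m,n)=1$; $n=1$ or $m\le2$; and $\min(m,n)\le2$. The counterexamples are real analytic, infinitely differentiable, and continuous, respectively. In every dimension, weakly efficient solutions still coincide with the solutions of the vector variational-like inequality.

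## 1. Introduction

A standard way to find a weakly efficient solution of a multiobjective problem is to solve an associated vector variational-like inequality. This is especially useful when the ordering cone varies from point to point, since minimizing one fixed scalarization then no longer suffices.

In [1], Kazmi applied this method to preinvex objectives. In [2], Lee, Kim, and Kuk obtained further existence theorems, and in [3], Ansari and Yao treated nondifferentiable objectives. In [4], Wu, Chen, and Zou showed that the solution set is nonempty and compact for subinvex objectives and variable cones, under several coercivity conditions. All their existence results require the kernel $\eta$ to be affine in its first argument. This is a severe restriction: a function that is subinvex for such a kernel has an affine support at every point, so it is convex. For critical and constructive discussions of kernels, see [5, 6].

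Theorems 3.4 and 4.6 of [4] also assume that $\eta$ is skew and open. These two properties allow many nonconvex objectives, such as $|z^2-v_i|^2$ on $\mathbb C$ with $\eta(z,w)=z^2-w^2$. We ask how much of [4] follows from them without affinity, with openness understood in the first argument. For unconstrained problems, the equivalence with the variational-like inequality survives completely. Existence survives exactly in the following cases, where $n$ counts variables and $m$ counts objectives.

| Coercivity of the values | Counterpart in [4] | A solution always exists if and only if | Counterexample otherwise |
|---|---|---|---|
| (C1) compact set of test points | Theorems 4.1, 4.6 | $\min(m,n)=1$ | real analytic |
| (C2) one test point | Corollary 4.4 | $n=1$ or $m\le2$ | $C^\infty$ |
| (C3) all objectives tend to $+\infty$ | Theorem 4.5 | $\min(m,n)\le2$ | continuous |

Thus results that share one proof in the affine case have three different thresholds. The last column is also constrained. A counterexample in the second row cannot have a real analytic kernel, and one in the third row cannot have a $C^2$ kernel of the form $\Phi(x)-\Phi(y)$. We know of no earlier result that locates these thresholds.

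## 2. Preliminaries

Let $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$. For each $y\in\mathbb R^n$, let $C(y)$ be a closed convex cone with $\mathbb R^m_+\subset C(y)\ne\mathbb R^m$. As in [4], the map $y\mapsto\mathbb R^m\setminus(-\operatorname{int}C(y))$ is assumed to have closed graph. We study
$$\min_{x\in\mathbb R^n}f(x).\tag{MOP}$$
In [4] one has $m=n$. We write $B_R$ for the open ball of radius $R$ about $0$, and $\Delta$ for the standard simplex in $\mathbb R^m$. Set
$$\Lambda(y)=\{\lambda\in\Delta:\langle\lambda,c\rangle\ge0\text{ for all }c\in C(y)\}.$$
This is a nonempty compact convex base of the dual cone of $C(y)$, so
$$v\in-\operatorname{int}C(y)\iff\langle\lambda,v\rangle<0\quad\text{for all }\lambda\in\Lambda(y).\tag{2.1}$$
The graph of $\Lambda$ is closed. Indeed, let $y_k\to y$ and $\Lambda(y_k)\ni\lambda_k\to\lambda$. Each $v\in-\operatorname{int}C(y)$ eventually lies in $-\operatorname{int}C(y_k)$, so $\langle\lambda,v\rangle\le0$.

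**Definition 2.1.** A point $x$ *dominates* $y$ if $f(x)-f(y)\in-\operatorname{int}C(y)$. A point dominated by no point is a *weakly efficient solution*. The set of these solutions is denoted by $J$.

**Definition 2.2** (see [4]). Let $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R$. Put
$$\partial^\eta h(y)=\{\xi: h(x)-h(y)\ge\langle\xi,\eta(x,y)\rangle\text{ for all }x\in\mathbb R^n\}.$$
The function $h$ is *subinvex* if all these sets are nonempty. It is *locally Lipschitz with respect to $\eta$* if every point has a neighborhood on which $|h(x)-h(y)|\le k\|\eta(x,y)\|$ for some constant $k$.

**Definition 2.3.** The map $\eta$ is an *open kernel* if it is skew, that is, $\eta(x,y)+\eta(y,x)=0$, and each map $\eta(\cdot,y)$ is continuous and open. The problem (MOP) is *admissible* if all the $f_i$ are subinvex and locally Lipschitz with respect to one open kernel.

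**Remark 2.4.** An open kernel is also open as a map on $\mathbb R^n\times\mathbb R^n$. That weaker property does not give the local boundedness of subdifferentials for which openness is used in [4]. For example, $\eta(x,y)=x^2-y^2$ is open on $\mathbb R^2$, but $h(x)=x^2$ has $\partial^\eta h(0)=(-\infty,1]$.

**Definition 2.5.** We use the following coercivity conditions.

- **(C1)** There is a nonempty compact set $D$ such that every $y\notin D$ is dominated by a point of $D$.
- **(C2)** There are $y_0$ and $R>\|y_0\|$ such that $y_0$ dominates every $y\notin B_R$.
- **(C3)** For every $i$, $f_i(y)\to+\infty$ as $\|y\|\to\infty$.

**Remark 2.6.** Clearly (C3) implies (C2), and (C2) implies (C1). For $\xi_i\in\partial^\eta f_i(y)$ we have
$$(\langle\xi_i,\eta(x,y)\rangle)_{i=1}^m\in f(x)-f(y)-\mathbb R^m_+.\tag{2.2}$$
Hence, for admissible problems, each of our conditions implies hypothesis (v) of its counterpart in the table. The closedness required in [4, Corollary 4.4] follows from Lemma 3.1(i) below, and the limit in [4, Theorem 4.5] equals $-\infty$.

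We use the Brouwer degree and its extension to upper semicontinuous maps with nonempty compact convex values [7]. We also need four known results.

**Lemma 2.7** (Walsh [8]). *Let $M$ be a compact connected piecewise linear manifold of dimension at least three, and let $Y$ be a compact connected polyhedron. A continuous map $M\to Y$ that is surjective on fundamental groups is homotopic to an open map of $M$ onto $Y$.*

**Lemma 2.8** (Hirsch [9]). *The Jacobian determinant of a real analytic open map $\mathbb R^n\to\mathbb R^n$ does not change sign.*

**Lemma 2.9** (Federer [10, Theorem 3.4.3]). *If $n\ge2$ and $\Phi:\mathbb R^n\to\mathbb R^n$ is $C^2$, then the image of $\{x:\operatorname{rank}D\Phi(x)\le n-2\}$ has zero $(n-1)$-dimensional Hausdorff measure.*

**Lemma 2.10** (Chernavskii and Väisälä; see [11]). *A continuous open map $\Phi:\mathbb R^n\to\mathbb R^n$ with discrete fibers is sense-preserving or sense-reversing. In particular, $\deg(\Phi,B_R,0)\ne0$ whenever $0\in\Phi(B_R)\setminus\Phi(\partial B_R)$.*

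Finally, $y$ solves the vector variational-like inequality (VVLI) if, for each $x$, there are $\xi_i\in\partial^\eta f_i(y)$ with
$$(\langle\xi_i,\eta(x,y)\rangle)_{i=1}^m\notin-\operatorname{int}C(y).\tag{VVLI}$$

## 3. Relationships between (MOP) and (VVLI) for Open Kernels

In [4], affinity permits differentiation along segments. Here openness supplies sequences that take the place of segments.

**Lemma 3.1.** *Let $h$ be subinvex and locally Lipschitz with respect to an open kernel $\eta$. Then the following statements hold.*

(i) *$h$ is continuous, and $\partial^\eta h$ is upper semicontinuous with nonempty compact convex values.*

(ii) *For $\xi\in\partial^\eta h(y)$ and $\zeta\in\partial^\eta h(x)$,*
$$\langle\xi,\eta(x,y)\rangle\le h(x)-h(y)\le\langle\zeta,\eta(x,y)\rangle.\tag{3.1}$$

(iii) *For all $y,u\in\mathbb R^n$ there are $x_k\to y$ and $t_k>0$, independent of $h$, such that*
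$$\eta(x_k,y)=t_ku,\qquad \frac{h(x_k)-h(y)}{t_k}\longrightarrow\max_{\xi\in\partial^\eta h(y)}\langle\xi,u\rangle .$$

(iv) *If $\eta(z,y)=0$, then $h(z)=h(y)$ and $\partial^\eta h(z)=\partial^\eta h(y)$.*

*Proof.* Let the Lipschitz inequality hold with constant $k$ on an open set $N$. Since $\eta(y,y)=0$, the function $h$ is continuous on $N$. For $y\in N$ and $\xi\in\partial^\eta h(y)$, we have $\langle\xi,w\rangle\le k\|w\|$ for all $w\in\eta(N,y)$. This set is a neighborhood of $0$, so $\|\xi\|\le k$. By skewness, $\eta$ is continuous in its second argument, so $\partial^\eta h$ has closed graph. Its values are plainly convex. This proves (i). Statement (ii) follows from the definition and skewness.

Write $s(y,u)=\max\{\langle\xi,u\rangle:\xi\in\partial^\eta h(y)\}$, and suppose that $\eta(z,y)=0$. By openness there are $x_k\to z$ and $t_k>0$ with $\eta(x_k,y)=t_ku$. By (i) and (ii),
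$$s(y,u)\le\frac{h(x_k)-h(y)}{t_k}\le s(x_k,u),\qquad \limsup_k s(x_k,u)\le s(z,u).$$
Taking $z=y$ gives (iii). In general we obtain $s(y,\cdot)\le s(z,\cdot)$, and equality follows by symmetry. Together with (3.1), this gives (iv). $\square$

For an admissible problem, define
$$T(y)=\Big\{\sum_{i=1}^m\lambda_i\xi_i:\ \lambda\in\Lambda(y),\ \xi_i\in\partial^\eta f_i(y)\Big\}.$$
This map is locally bounded and has closed graph. Its values are convex, because $\Lambda(y)$ is convex and $\alpha A+\beta A=(\alpha+\beta)A$ for convex $A$ and $\alpha,\beta\ge0$. By (2.1) and (2.2),
$$x\text{ dominates }y\ \Longrightarrow\ \langle\tau,\eta(y,x)\rangle>0\quad\text{for all }\tau\in T(y).\tag{3.2}$$

**Theorem 3.2.** *For an admissible problem, the following statements are equivalent:*

(a) *$y\in J$;*

(b) *some neighborhood of $y$ contains no point dominating $y$;*

(c) *$0\in T(y)$;*

(d) *$y$ solves* (VVLI).

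*Moreover, $J$ is closed, and it is compact under* (C1).

*Proof.* Evidently (a) implies (b).

Suppose that (c) fails. Choose $u$ with $\langle\tau,u\rangle<0$ for all $\tau\in T(y)$, and take $x_k,t_k$ from Lemma 3.1(iii). The vectors $(f(x_k)-f(y))/t_k$ converge to a vector $v$ with $\langle\lambda,v\rangle<0$ for all $\lambda\in\Lambda(y)$. By (2.1), $x_k$ dominates $y$ for large $k$. Thus (b) implies (c).

If $\sum\lambda_i\xi_i=0$, then $\sum\lambda_i\langle\xi_i,\eta(x,y)\rangle=0$ for all $x$. So (c) implies (d), again by (2.1). By (2.2), (d) implies (a).

Finally, $J$ is closed by (c), and (C1) gives $J\subset D$. $\square$

**Corollary 3.3.** *For an admissible problem and $\lambda\in\Delta$, every local minimizer of $\langle\lambda,f\rangle$ is global. Every weakly efficient solution for the constant cone $\mathbb R^m_+$ minimizes $\langle\lambda,f\rangle$ for some $\lambda\in\Delta$.*

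*Proof.* Apply Theorem 3.2 to the constant cones $\{v:\langle\lambda,v\rangle\ge0\}$ and $\mathbb R^m_+$. In the second case, sum the subgradient inequalities with the weights given by (c). $\square$

**Corollary 3.4.** *If an admissible problem satisfies* (C2) *and $\deg(\eta(\cdot,y_0),B_R,0)\ne0$, then $J\ne\emptyset$.*

*Proof.* By (3.2), the linear homotopy between $\eta(\cdot,y_0)$ and $T$ has no zero on $\partial B_R$. So $T$ has nonzero degree, and hence a zero. $\square$

## 4. Existence of Weakly Efficient Solutions without Affinity

Compactness is settled by Theorem 3.2, so each proof in this section only has to produce one solution.

**Theorem 4.1.** *If an admissible problem satisfies* (C1) *and $\min(m,n)=1$, then $J$ is nonempty and compact.*

*Proof.* If $m=1$, then $C(y)=\mathbb R_+$, and a minimizer of $f$ on $D$ is a solution.

Let $n=1$. A continuous open function on an interval is strictly monotone. Thus the sign of $\eta(x,y)/(x-y)$, for $x\ne y$, does not depend on $x$. The quotient is symmetric, so its sign is constant. By (3.2), the sets $T(y)$ for $y>\max D$ and for $y<\min D$ lie on opposite sides of $0$. Since $T$ is upper semicontinuous with interval values, it has a zero. $\square$

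With two objectives, we follow the minimizers of weighted sums as the weight changes.

**Theorem 4.2.** *If an admissible problem satisfies* (C2) *and $m=2$, then $J$ is nonempty and compact.*

*Proof.* Normalize $f(y_0)=0$. Put $f^t=tf_1+(1-t)f_2$, $g=f_1-f_2$, and
$$I(y)=\{t\in[0,1]:(t,1-t)\in\Lambda(y)\}.$$
The set
$$X=\{(y,t)\in\overline B_R\times[0,1]: y\text{ minimizes }f^t\text{ on }\mathbb R^n\}$$
is compact. Suppose that $J=\emptyset$. Then $t\notin I(y)$ on $X$. Hence $X$ splits into the part $X_+$ where $t>\max I(y)$ and the part $X_-$ where $t<\min I(y)$. Both parts are open in $X$, since $I$ is upper semicontinuous. Both are therefore compact.

If $(y,t)\in X$, $\|y\|=R$, and $s\in I(y)$, then $f^t(y)\le0<f^s(y)$. That is, $(s-t)g(y)>0$. Consequently,
$$(y,t)\in X_+,\quad g(y)\ge0\quad\Longrightarrow\quad y\in B_R.\tag{4.1}$$

The function $\max(f_1,f_2)$ vanishes at $y_0$ and is positive outside $B_R$, so it has a global minimizer $y_1\in B_R$. We apply Corollary 3.3 in three cases.

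- If $g(y_1)>0$, then $y_1$ locally minimizes $f_1$, so $(y_1,1)\in X_+$.
- If $g(y_1)<0$, then likewise $(y_1,0)\in X_-$.
- If $g(y_1)=0$, then $(y_1,t)\in X$ for some $t$, since $y_1$ is weakly efficient for $\mathbb R^2_+$.

After exchanging $f_1$ and $f_2$ if necessary, the compact set $\{(y,t)\in X_+:g(y)\ge0\}$ is therefore nonempty. Choose $(y^*,t^*)$ in it with $t^*$ least. The definition of $X_+$ gives $t^*>0$.

Let $Y_\pm=\{y:(y,t^*)\in X_\pm\}$. Choose a compact neighborhood $N$ of $Y_+$, relative to $\overline B_R$, that misses $Y_-$. Take $0<t_k<t^*$ with $t_k\to t^*$, and let $z_k$ minimize $f^{t_k}$ on $N$. We may assume that $z_k\to z$. We have
$$f^{t_k}(z_k)\le f^{t_k}(y^*),\qquad f^{t^*}(y^*)\le f^{t^*}(z_k).$$
Adding these inequalities gives $g(z_k)\ge g(y^*)\ge0$. Passing to the limit in the first shows that $z$ minimizes $f^{t^*}$, so $z\in Y_+$.

By (4.1), $z\in B_R$, so $z$ is an interior point of $N$ in $\mathbb R^n$. For large $k$, the point $z_k$ is then a local, hence global, minimizer of $f^{t_k}$. Since $X_+$ is open in $X$, we get $(z_k,t_k)\in X_+$ for large $k$. This contradicts the choice of $t^*$. $\square$

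The next proof maximizes a continuous argument on a compact set, a classical device for open maps that goes back to Eilenberg [12]. Here it is applied to the subgradients, which need not form an open map.

**Theorem 4.3.** *If an admissible problem satisfies* (C3) *and $n=2$, then $J$ is nonempty and compact.*

*Proof.* Fix $y_0$, and choose $R$ so that $f_i(y)>f_i(y_0)$ for all $i$ and all $y\notin B_R$. By Corollary 3.4, it suffices to show that $\deg(\eta(\cdot,y_0),B_R,0)\ne0$.

Suppose that this degree is zero. Then $\eta(\cdot,y_0)$ has a continuous argument $\varphi:\mathbb R^2\setminus B_R\to\mathbb R$. Put $h=f_1$. For $x\notin B_R$ and $\zeta\in\partial^\eta h(x)$, inequality (3.1) gives $\langle\zeta,\eta(x,y_0)\rangle>0$. So $\zeta$ has a unique argument $\theta(x,\zeta)$ with $|\theta(x,\zeta)-\varphi(x)|<\pi/2$, and $\theta$ is continuous. Let
$$\Theta(x)=\{\theta(x,\zeta):\zeta\in\partial^\eta h(x)\}.$$
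This is a compact interval of length less than $\pi$.

Choose $c>\max_{\overline B_R}h$. The sets $A=\{h\le c\}$ and $L=\{h=c\}$ are nonempty and compact, and so is the graph of $\partial^\eta h$ over $L$. Let $(z,\xi)$ maximize $\theta$ on this graph. Composing $\eta$ with a rotation rotates all subgradients in the same way, so we may assume that $\theta(z,\xi)=0$. Put
$$\Phi=\eta(\cdot,z),\qquad M=\{x\in L:0\in\Theta(x)\}.$$
The set $M$ is compact and contains $z$, and $\Theta(x)\subset(-\pi,0]$ on $M$. By upper semicontinuity, there are a bounded open set $N\supset M$ and $\delta>0$ with
$$\Theta(x)\subset[-\pi+\delta,0]\qquad(x\in\overline N\cap L).\tag{4.2}$$

Let $\rho=\{(0,s):s\ge0\}$. We claim that
$$x\in\overline N\cap A,\quad\Phi(x)\in\rho\quad\Longrightarrow\quad x\in M.\tag{4.3}$$
Indeed, $0=\langle\xi,\Phi(x)\rangle\le h(x)-c\le0$, so $x\in L$. If $\Phi(x)=0$, then $\xi\in\partial^\eta h(x)$ by Lemma 3.1(iv), and (4.2) gives $\theta(x,\xi)=0$. If $\Phi(x)\ne0$, then (3.1) gives $\sin\theta(x,\zeta)\ge0$ for every $\zeta\in\partial^\eta h(x)$, and (4.2) gives $\Theta(x)=\{0\}$. This proves (4.3).

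By (4.3), the compact set $\Phi(\partial N\cap A)$ misses $\rho$. For a small $\varepsilon\in(0,\delta)$, it therefore misses the sector
$$\Sigma=\{r(\cos\alpha,\sin\alpha): r>0,\ \pi/2<\alpha<\pi/2+\varepsilon\}.$$
Moreover, (4.2) yields
$$\langle\zeta,u\rangle<0\qquad(u\in\Sigma,\ x\in\overline N\cap L,\ \zeta\in\partial^\eta h(x)).\tag{4.4}$$
On $L$ we have $\langle\zeta,\Phi(x)\rangle\ge0$ by (3.1). So $\Phi(\overline N\cap L)$ also misses $\Sigma$.

Let $O=N\cap\{h<c\}$. Its boundary lies in $(\partial N\cap A)\cup(\overline N\cap L)$. Hence
$$\Phi(O)\cap\Sigma=\Phi(\overline O)\cap\Sigma,$$
and this set is both open and closed in $\Sigma$. It is nonempty: for $u\in\Sigma$, Lemma 3.1(iii) and (4.4) give $x_k\to z$ with $\Phi(x_k)=t_ku$ and $h(x_k)<c$ for large $k$. Since $\Sigma$ is connected, the unbounded set $\Sigma$ lies in the compact set $\Phi(\overline O)$, which is impossible. $\square$

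In higher dimensions, regularity of the kernel can restore existence. The discreteness argument in part (ii) below follows ideas of Church [13].

**Theorem 4.4.** *Let an admissible problem satisfy* (C2), *with $m$ and $n$ arbitrary. Then $J$ is nonempty and compact if one of the following conditions holds:*

(i) *$\eta(\cdot,y_0)$ is real analytic;*

(ii) *$\eta(\cdot,y_0)$ is $C^2$ and is proper as a map onto its image;*

(iii) (C3) *holds and $\eta(x,y)=\Psi(x)-\Psi(y)$ with $\Psi$ of class $C^2$.*

*Proof.* By Theorem 4.1, we may assume that $n\ge2$. Put $\Phi=\eta(\cdot,y_0)$ and $\Omega=\Phi(\mathbb R^n)$. The set $\Phi(B_R)$ is a neighborhood of $0$. We verify the hypothesis of Corollary 3.4.

(i) Compute the degree at a regular value close to $0$. This value has a preimage in $B_R$, and all its preimages contribute the same sign by Lemma 2.8.

(ii) Near a point where $\operatorname{rank}D\Phi\ge n-1$, there are local coordinates in which $\Phi(u,t)=(u,\psi(u,t))$ with $t$ real. Each function $\psi(u,\cdot)$ is open, hence injective. So $\Phi$ is a local homeomorphism there.

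Let $Z$ be the image of the remaining points. By properness and Lemma 2.9, $Z$ is closed in the domain $\Omega$ and has zero $(n-1)$-dimensional measure. Thus $\Omega\setminus Z$ is connected and dense in $\Omega$. Over this set, $\Phi$ is a proper local homeomorphism, so it is a covering with a finite number $k$ of sheets. If any fiber of $\Phi$ had at least $k+1$ points, then by openness so would all nearby fibers, contrary to density. Hence all fibers are finite, and Lemma 2.10 applies.

(iii) By Lemma 3.1(iv), $f_1=F\circ\Phi$ for some $F:\Omega\to\mathbb R$. The function $F$ is continuous because $\Phi$ is open, so it is bounded on compact subsets of $\Omega$. By (C3), the preimages of these subsets are compact. Thus (ii) applies. $\square$

## 5. Nonexistence of Weakly Efficient Solutions

All our examples have the following form. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuous and open, let $F_i:\mathbb R^n\to\mathbb R$ be convex, and let $\lambda:\mathbb R^n\to\Delta$ be continuous. Put
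$$\eta(x,y)=\Phi(x)-\Phi(y),\qquad f_i=F_i\circ\Phi,\qquad C(y)=\{v:\langle\lambda(y),v\rangle\ge0\}.\tag{5.1}$$
Finite convex functions are locally Lipschitz and everywhere subdifferentiable, so this problem is admissible. A point $x$ dominates $y$ exactly when $\langle\lambda(y),f(x)-f(y)\rangle<0$.

**Example 5.1** (condition (C1), $m=n=2$, real analytic data). Let
$$\Phi(x)=(1+e^{x_1})(\cos\alpha,\sin\alpha),\qquad \alpha=\frac\pi4+\frac12\arctan x_2.$$
This is a diffeomorphism onto $\{w:w_1>0,\ w_2>0,\ \|w\|>1\}$. Take $f=\Phi$ and $\lambda=\Phi/(\Phi_1+\Phi_2)$. Let $D$ consist of the preimages of $d_1=(1,1/5)$ and $d_2=(1/5,1)$. For every $w=\Phi(y)$,
$$\min_j\langle w,d_j\rangle\le\tfrac35(w_1+w_2)<\|w\|<\|w\|^2.$$
So every point is dominated by a point of $D$. Thus (C1) holds and $J=\emptyset$.

The same data have no solution on any constraint set containing $D$. In particular, Theorems 4.2 and 4.3 do not extend to arbitrary compact convex constraint sets.

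The second example uses a smooth open map that reverses orientation across a collapsed line.

**Example 5.2** (condition (C2), $m=3$, $n=2$, $C^\infty$ data). Identify the target plane with $\mathbb C$, and let
$$\Phi(s,t)=\exp\Big(\frac{-1+\mathrm i\arctan t}{s^2}\Big)\quad(s\ne0),\qquad\Phi(0,t)=0.$$
This map is $C^\infty$, and it is a local diffeomorphism where $s\ne0$. Given a nonempty open interval $I$, the set $\Phi(\{s\}\times I)$ is the whole circle of radius $e^{-1/s^2}$ for all small $s\ne0$. Hence every neighborhood of a point $(0,t)$ is mapped onto a neighborhood of $0$, and $\Phi$ is open.

Let $y_0=(1,0)$. The map $\Phi-\Phi(y_0)$ vanishes only at $(\pm1,0)$. It is even in $s$, so its winding number on the circle of radius $2$ is zero. It therefore has a smooth argument on $\{\|y\|>2\}$. Multiplying this argument by a cutoff function gives a smooth unit vector field $\tau$ on $\mathbb R^2$ with
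$$\tau(y)=\frac{\Phi(y)-\Phi(y_0)}{\|\Phi(y)-\Phi(y_0)\|}\qquad(\|y\|\ge3).$$

Let $v_1,v_2,v_3$ be the vertices of a triangle containing the closed unit disk. Put $f_i=\langle v_i,\Phi\rangle$, and let $\lambda(y)$ be the barycentric coordinates of $\tau(y)$. Then
$$\langle\lambda(y),f(x)-f(y)\rangle=\langle\tau(y),\Phi(x)-\Phi(y)\rangle.$$
This is negative for $x=y_0$ and $\|y\|\ge3$, so (C2) holds. For every $y$ it is negative for some $x$, because $\Phi$ is open and $\tau(y)\ne0$. Thus $J=\emptyset$.

For the third example we need a proper open map that stays away from a continuously chosen point of a fixed triangle. Walsh's theorem reduces its construction to an elementary fact.

**Lemma 5.3.** *Let $E=\{e\in\mathbb R^3:\|e\|\ge1\}$, and let $P$ be the closed disk of radius $2$ about $0$ in $\mathbb R^2\times\{0\}$. The addition map $E\times P\to\mathbb R^3$ is open.*

*Proof.* The map is open at every $(e,a)$ with $\|e\|>1$. When $\|e\|=1$, it suffices to find arbitrarily small $v$ with $a+v\in P$ and $\|e-v\|>1$, since $(e-v,a+v)$ has the same sum as $(e,a)$.

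If $\|a\|<2$, take a small nonzero horizontal $v$ with $\langle e,v\rangle\le0$. If $\|a\|=2$, let $a+v_\pm$ be the rotations of $a$ in $P$ through small angles $\pm\varepsilon\neq0$. Then
$$v_++v_-=-2(1-\cos\varepsilon)a,\qquad \|v_\pm\|^2=8(1-\cos\varepsilon).$$
Consequently,
$$\tfrac12\big(\|e-v_+\|^2+\|e-v_-\|^2\big)=1+2(1-\cos\varepsilon)(4+\langle e,a\rangle)>1,$$
and one of $v_\pm$ works. $\square$

**Example 5.4** (condition (C3), $m=n=3$, continuous data). Let $\mathbb T^3=\mathbb R^3/\mathbb Z^3$. The inclusion of $\mathbb T^3$ as a slice of $\mathbb T^3\times S^2\times P$ induces an isomorphism of fundamental groups. By Lemma 2.7, it is homotopic to an open map. Lift that map to the universal covers, obtaining a continuous open map
$$(p,\sigma,a):\mathbb R^3\to\mathbb R^3\times S^2\times P.$$
It satisfies $p(x+k)=p(x)+k$ for $k\in\mathbb Z^3$, so $p(x)-x$ is bounded. Define
$$\Phi(x)=(1+\|p(x)\|)\,\sigma(x)+a(x).$$
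The map $(p,\sigma)\mapsto(1+\|p\|)\sigma$ is open from $\mathbb R^3\times S^2$ onto $E$. By Lemma 5.3, $\Phi$ is open. Also $\|\Phi(x)\|\to\infty$ as $\|x\|\to\infty$. Its image is therefore both open and closed, so $\Phi$ is onto.

Let $v_1,v_2,v_3$ be the vertices of a horizontal triangle containing $P$. Put $f_i=\|\Phi-v_i\|^2$, and let $\lambda(y)$ be the barycentric coordinates of $a(y)$. Condition (C3) holds, and
$$\langle\lambda(y),f(x)-f(y)\rangle=\|\Phi(x)-a(y)\|^2-\|\Phi(y)-a(y)\|^2.\tag{5.2}$$
Given $y$, choose $x$ with $\Phi(x)=a(y)$. Since $\|\Phi(y)-a(y)\|\ge1$, the right side of (5.2) is at most $-1$. Thus $J=\emptyset$, and every point is dominated by a uniform margin.

In larger dimensions, the objectives in such an example can be polynomials.

**Example 5.5** (condition (C3), $m=5$, $n=9$, polynomial objectives). Define $\phi:\mathbb C^2\times\mathbb R\to\mathbb C\times\mathbb R^2$ by
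$$\phi(z_1,z_2,t)=(2z_1^2\bar z_2,\ |z_1|^4-|z_2|^2,\ t).$$
Its first two components are the quadratic Hopf map composed with $(z_1,z_2)\mapsto(z_1^2,z_2)$. Hence $\phi$ is proper and open, and it vanishes only at $0$. On the unit sphere, $\phi/\|\phi\|$ represents twice the suspended Hopf class, which is zero in $\pi_4(S^3)=\mathbb Z/2$. So there is a continuous nowhere zero map $\tau:\mathbb R^5\to\mathbb R^4$ that equals $\phi$ outside the unit ball.

By Lemma 2.7, there is an open surjection $S^3\to S^4$. Its positively homogeneous extension $\psi:\mathbb R^4\to\mathbb R^5$ is open and preserves norms. For $x=(x',x'')\in\mathbb R^5\times\mathbb R^4$, put
$$\Phi(x)=(\phi(x'),\psi(x'')),\qquad a(x)=(\phi(x')-\tau(x'),0).$$
The bounded range of $a$ lies in a simplex with vertices $(v_1,0),\dots,(v_5,0)$. Let $\lambda(y)$ be the barycentric coordinates of $a(y)$, and put
$$f_i(x)=\|\Phi(x)-(v_i,0)\|^2=\|\phi(x')-v_i\|^2+\|x''\|^2.$$
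These polynomials satisfy (C3). The map $\Phi$ is open and onto, and $\Phi-a$ never vanishes. Identity (5.2) again gives $J=\emptyset$.

We can now state the full classification.

**Theorem 5.6.** *Let $m,n\ge1$, and consider admissible problems with $m$ objectives on $\mathbb R^n$.*

(i) *Condition* (C1) *guarantees that $J$ is nonempty and compact if and only if $\min(m,n)=1$.*

(ii) *Condition* (C2) *guarantees this if and only if $n=1$ or $m\le2$.*

(iii) *Condition* (C3) *guarantees this if and only if $\min(m,n)\le2$.*

*In every remaining case there is a problem of the form* (5.1) *that satisfies the condition and has $J=\emptyset$. Its data $\Phi,f,\lambda$ are real analytic in* (i), *$C^\infty$ in* (ii), *and continuous in* (iii).

*Proof.* Sufficiency follows from Theorems 4.1–4.3 and Remark 2.6. For necessity, we enlarge Examples 5.1, 5.2, and 5.4.

To increase $m$, repeat $f_1$ with weight zero. To increase $n$, use the data
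$$(\Phi(x'),x''),\qquad f_i(x')+\|x''\|^2,\qquad\lambda(x').$$
If $x'$ dominates $y'$, then $(x',0)$ dominates $(y',y'')$ for every $y''$. So the new problem has no solution. Also, for any fixed $x'$, the point $(x',0)$ dominates $(y',y'')$ whenever $y'$ lies in a given compact set and $\|y''\|$ is large enough. These two facts show that (C1) and (C2) are preserved. Condition (C3) and the regularity of the data are plainly preserved. $\square$

**Remark 5.7.** Take $m=n$, as in [4]. By Remark 2.6 and Theorem 5.6, deleting affinity makes Theorems 4.1 and 4.6 of [4] false for every $n\ge2$. It makes Corollary 4.4 and Theorem 4.5 of [4] false for every $n\ge3$. This remains so for continuous skew kernels that are open in each argument. By contrast, Theorem 3.2 removes affinity from [4, Theorem 3.4] for unconstrained problems with open kernels, in every dimension.

Our existence theorems assume the value conditions (C1)–(C3), and we do not claim them under the weaker subgradient conditions of [4]. We also do not determine the least smoothness needed in Theorem 4.4(iii).
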